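# MINIMAX RATES FOR ESTIMATING A DENSITY AT A POINT UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

From independent observations, Wahba estimated a density with $f^{(m)}\in L_2$ at a point with mean square error $O(n^{-(2m-1)/2m})$. We determine how much dependence this rate tolerates, and what replaces it when it is lost. The observations are stationary, their strong mixing coefficients are bounded by a nonincreasing sequence $\alpha_k$, and their joint densities of orders up to $r$ are uniformly bounded.

For Sobolev balls with $m>d/p$ on a cube in $\mathbb R^d$, we bound the minimax risk above and below, for every $r$ and every sequence $\alpha_k$. The bounds agree up to constants, except that one term is evaluated at lag $\lfloor n/9\rfloor$ in the first and at lag $2n$ in the second. The upper bound is attained by a single polynomial algorithm, which uses the smoothness class but nothing about the dependence.

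For $\alpha_k\asymp k^{-a}$ we obtain the exact rate, and the least $a$ that preserves the rate for independent data. In particular, in Wahba's case $d=1$, $p=2$, and when $r\ge4m$, her rate is attainable if and only if
$$\alpha_n=O\big(n^{-(2m-1)/2m}\big).$$
The best rate for linear estimates is also found. It can be worse by a power of $n$.

## 1. INTRODUCTION AND SUMMARY

Let $X_1,\dots,X_n$ be consecutive terms of a strictly stationary sequence in $\mathbb R^d$ with unknown marginal density $f$. We wish to estimate $f(x)$. Suppose for the moment that $d=1$, that the observations are independent, and that $f$ is supported on a compact interval, where it is bounded away from zero and $f^{(m)}\in L_2$. Wahba [15] showed that differentiating a polynomial interpolant of the sample c.d.f. gives
$$E|\hat f_n(x)-f(x)|^2=O\big(n^{-(2m-1)/2m}\big).\tag{1.1}$$
For bounded $f^{(m)}$ she obtained $O(n^{-2m/(2m+1)})$.

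Here we drop independence and positivity. Fix $x\in U=[0,1]^d$, integers $m,r\ge1$, and numbers $1\le p\le\infty$, $L>0$, $\Gamma>1$. Assume $m>d/p$, and put
$$\sigma=\frac md-\frac1p,\qquad \rho=\frac{2\sigma}{2\sigma+1}.$$
Wahba's two rates are $n^{-\rho}$ with $d=1$ and $p=2,\infty$. Given $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$, let $\mathcal P$ be the class of stationary laws of $(X_t)_{t\in\mathbb Z}$ with the following properties.

**(A)** On $U$ the density $f$ is continuous and belongs to $W_p^m$, with $\sum_{|\mu|=m}\|D^\mu f\|_{L_p(U)}\le L$.

**(B)** For $1\le i\le r$ and $t_1<\dots<t_i$, the vector $(X_{t_1},\dots,X_{t_i})$ has a density at most $\Gamma^i$ on $U^i$.

**(C)** $|P(E\cap F)-P(E)P(F)|\le\alpha_k$ whenever $E$ is determined by $(X_t)_{t\le0}$ and $F$ by $(X_t)_{t\ge k}$.

For $r=1$, condition (B) says nothing about the dependence. Independent observations with $f\le\Gamma$ satisfy (B) for every $r$, and (C) with $\alpha_k=0$. Let
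$$R_n=\inf_T\sup_{P\in\mathcal P}E|T-f(x)|^2,$$
and let $R_n^{\rm lin}$ be the same infimum over linear estimates $T=\sum_t\psi_t(X_t)$.

The dependence enters through one function. Let $\mathcal Q(v)$ be the set of nonincreasing $q:(0,1)\to[0,1]$ with $\int q^r\le v^r$, and define
$$I_\ell(v)=\sup_{q\in\mathcal Q(v)}\ \sum_{1\le k<\ell}\int_0^{\alpha_k}q(u)^2\,du,\qquad 0<v\le1.\tag{1.2}$$
For $r=1,2$ this equals $\sum_{k<\ell}\min(\alpha_k,v^r)$, the supremum being attained at $q=1_{(0,v^r]}$. For $1\le\ell\le n$, let $v(n,\ell)$ be the root in $(0,1]$ of
$$nv^{2\sigma+2}=v+I_\ell(v).\tag{1.3}$$
Finally, put
$$\ell_n=\min\{k\ge1:\alpha_k\le k/n\},\qquad v_n=v(n,\ell_n).$$

**Theorem 1.** *For $n\ge9$, with constants that do not depend on $x$ or on the sequence $\alpha_k$,*
$$c\,(v_n^{2\sigma}+\alpha_{2n})\le R_n\le C\,(v_n^{2\sigma}+\alpha_{\lfloor n/9\rfloor}),\qquad R_n^{\rm lin}\asymp v(n,n)^{2\sigma}.\tag{1.4}$$

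Since $v_n^{2\sigma}\ge1/n$, the two bounds on $R_n$ have the same order whenever $\alpha_k=O(\alpha_{2k}+1/k)$. This covers all power laws and all sequences that are $O(1/k)$. The upper bound is attained by one estimate, which does not depend on $r$, $\Gamma$ or the $\alpha_k$. Taking $\alpha_k=0$ recovers both of Wahba's rates.

**Theorem 2** (first part). *Let $r\ge2$ and $\alpha_k\asymp k^{-a}$, $a>0$. Then $R_n=O(n^{-\rho})$ if and only if $a\ge a^*$, where*
$$a^*=\begin{cases}\dfrac r{r-1},& r\le\sigma+1,\\[2mm] \dfrac{\sigma r}{(\sigma+1)r-2\sigma-1},&\sigma+1\le r\le4\sigma+2,\\[2mm] \rho,& r\ge4\sigma+2.\end{cases}\tag{1.5}$$

The second part, in Section 2, gives the rate for smaller $a$. Linear estimates have a strictly larger threshold whenever $r>\sigma+1$. For example, take $d=m=1$, $p=2$, bounded bivariate densities, and $\alpha_k=1/k$. Then the rate $n^{-1/2}$ of (1.1) is still attainable, while the best linear rate is $(\log n/n)^{1/3}$.

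The upper bound comes from a bias term and a stochastic term. The variance of the stochastic term involves all lags up to $n$, but its mean absolute value involves only the lags below $\ell_n$. A median over five separated stretches of the sample turns the smaller bound into a mean square bound. The lower bounds come from Theorem 3, which constructs members of $\mathcal P$ that visit a neighborhood of $x$ in bursts of many lengths. Changing the frequencies of the bursts moves $f(x)$ and is hard to detect.

For independent data, the rate $n^{-\rho}$ for general $p$ is in Wahba [16]. Later work includes sharp adaptation (Butucea [6]) and domains of complicated shape (Bertin and Klutchnikoff [2]).

The closest results for dependent data concern kernel estimates under strong mixing with bounded bivariate densities; see Robinson [13] and Bosq [3, Ch. 2]. The argument there bounds the covariance at lag $k$, for a window of volume $v$, by a multiple of $\min(\alpha_k,v^2)$. It needs only pairwise mixing coefficients, and it gives $n^{-\rho}$ when $a\ge2$. Theorem 2 shows that under (C), with $r=2$, this condition is necessary for all estimates if $\sigma\ge1$, and should be replaced by $a\ge2\sigma$ if $\sigma<1$. For $r\ge3$ it can always be weakened.

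Other work uses different assumptions or losses: geometric decay with unknown smoothness [1], smooth bivariate densities [3], linear processes [18], or integrated risk [14]. We know of no earlier determination of the pointwise minimax rate under (B) and (C) in the range where dependence changes it.

Several tools are borrowed. Quantile integrals like those in (1.2) come from Rio's covariance inequality [12], and Bradley [4] studied their sharpness for the central limit theorem. Lemma 2 is a standard blocking and martingale argument. The median of means is due to Nemirovsky and Yudin [11], and was applied to mixing data by Lerasle and Oliveira [10]. Our intersection of intervals follows Lepski [9] and Goldenshluger and Nemirovski [8], with a known bias bound in place of a known variance. The bursts are a version of the infinite server model described by Cox [7].

We do not obtain sharp constants. Our estimate needs $U$, $m$, $p$ and $L$, and its knots are equally spaced. We make no claim about Wahba's variable knot estimate under dependence.

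## 2. THE ALGORITHM AND THE MAIN THEOREMS

The positive constants $c,C$ depend only on $m,p,d,L,r,\Gamma$. In Lemma 3 and Theorem 2 they may also depend on the sequence $\alpha_k$. It is useful to write
$$A_\ell(u)=\#\{1\le k<\ell:\alpha_k>u\},\qquad I_\ell(v)=\sup_{q\in\mathcal Q(v)}\int_0^1A_\ell\,q^2 .$$
The function $I_\ell(v)$ is nondecreasing in $\ell$ and in $v$. Multiplying $q$ by a constant less than one shows that $I_\ell(v)/v^2$ is nonincreasing in $v$. Hence
$$\eta_\ell(v)^2=\frac{v+I_\ell(v)}{nv^2}\tag{2.1}$$
is continuous, and decreases from $\infty$ to $\eta_\ell(1)^2\le\ell/n\le1$. Equation (1.3), which reads $v^\sigma=\eta_\ell(v)$, therefore has exactly one root. This root is at least $n^{-1/(2\sigma+1)}$.

**The estimate.** For $0<v\le1$ put $h=v^{1/d}$ and $U_v=x+h(U-x)$. This is a subcube of $U$ of volume $v$ that contains $x$. If $d=1$, let $y_0<\dots<y_m$ divide $U_v$ into $m$ equal parts, let $\omega_0,\dots,\omega_m$ be the Lagrange polynomials for these knots, and set
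$$K_v(y)=\sum_{\nu=1}^m\omega_\nu'(x)\,1\{y_0<y\le y_\nu\}.$$
The sample average of $K_v$ is the derivative at $x$ of the polynomial that interpolates the sample c.d.f. at the knots. If $d>1$, take the product of these kernels over the coordinates.

In all cases $K_v$ vanishes off $U_v$, $|K_v|\le C/v$, and $\int K_vP=P(x)$ for polynomials $P$ of degree less than $m$. On a cube of side $h$, a function satisfying (A) is uniformly within $C(m,p,d)Lh^{m-d/p}$ of such a polynomial [5, §4.3]. So there is a constant $B=B(m,p,d,L)$ with
$$\Big|\int K_vf-f(x)\Big|\le Bv^\sigma,\qquad 0\le f(x)\le B.\tag{2.2}$$
The bound on $f(x)$ follows from the bias bound at $v=1$, after enlarging $B$.

Let $N=\lfloor n/9\rfloor$ and $w_j=2^{-j}$ for $0\le j\le\log_2n$. Average $K_{w_j}(X_t)$ over each of the five stretches
$$2iN<t\le(2i+1)N,\qquad i=0,\dots,4,$$
and let $T_j$ be the median of the five averages. Put
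$$H_{-1}=[0,B],\qquad H_j=[T_j-2Bw_j^\sigma,\ T_j+2Bw_j^\sigma].\tag{2.3}$$
The estimate $\hat f_n(x)$ is the midpoint of the last nonempty intersection $H_{-1}\cap H_0\cap\dots\cap H_j$.

**Upper bounds.** The next two lemmas are proved in the Appendix. In both, $P\in\mathcal P$, $|\psi|\le1$, and $\psi$ vanishes off $U_v$.

**Lemma 1.** *For every $\ell\ge1$,*
$$\operatorname{Var}\sum_{t=1}^\ell\psi(X_t)\le C\ell\,\{v+I_\ell(v)\}.$$

**Lemma 2.** *For every $N\le n$,*
$$E\Big|\sum_{t=1}^N\{\psi(X_t)-E\psi(X_t)\}\Big|\le C\sqrt{n\{v+I_{\ell_n}(v)\}}.$$

By Lemma 1 and (2.2), the average of $K_v$ over the whole sample has risk at most $C\{v^{2\sigma}+\eta_n(v)^2\}$. Thus
$$R_n^{\rm lin}\le Cv(n,n)^{2\sigma}.\tag{2.4}$$

Now let $J$ be the largest $j$ with $w_j\ge v_n$, so that $J\le\log_2n$. For $j\le J$, Lemma 2 shows that each of the five averages has mean absolute deviation at most
$$C\eta_{\ell_n}(w_j)\le C\eta_{\ell_n}(v_n)=Cv_n^\sigma .$$
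If $f(x)\notin H_j$, then by (2.2) at least three of the averages differ from their mean by more than $Bw_j^\sigma$. There are ten triples. For each one, apply (C) twice and then Markov's inequality. This gives
$$P\{f(x)\notin H_j\}\le C(v_n/w_j)^{3\sigma}+20\,\alpha_N.\tag{2.5}$$

If $j\le J$ is the first index with $f(x)\notin H_j$, then $\hat f_n(x)$ and $f(x)$ both lie in $H_{j-1}$, whose length is at most $Cw_j^\sigma$. If there is no such index, both lie in $H_J$. Since $w_J<2v_n$,
$$E|\hat f_n(x)-f(x)|^2\le Cw_J^{2\sigma}+C\sum_{j=0}^J\big(v_n^{3\sigma}w_j^{-\sigma}+\alpha_Nw_j^{2\sigma}\big)\le C(v_n^{2\sigma}+\alpha_N).\tag{2.6}$$

**Lower bounds.** Fix a smooth function $\zeta$ with $0\le\zeta\le1$, equal to one on $[-\frac18,\frac18]^d$ and supported in $[-\frac14,\frac14]^d$. Let $\varphi_v$ be the probability density on $U$ proportional to $\zeta((y-x)/h)$, where $h=v^{1/d}$. Its normalizing integral lies between $8^{-d}v$ and $2^{-d}v$. Hence $\varphi_v\le8^d/v$ and $\varphi_v(x)\ge2/v$, and the seminorm of $\varphi_v$ in (A) is at most $Cv^{-1-\sigma}$.

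Define densities on $U$ by
$$f_{v,\Delta}=1+\epsilon\Delta(\varphi_v-1),\qquad0\le\Delta\le v^{1+\sigma}.\tag{2.7}$$
The constant $\epsilon>0$ is taken small enough that all of them satisfy (A), and that
$$\epsilon(1+8^d)\le\min(\tfrac12,\Gamma-1).\tag{2.8}$$
Then $\frac12\le f_{v,\Delta}\le\min(\frac32,\Gamma)$, so independent sampling from $f_{v,\Delta}$ belongs to $\mathcal P$. As a function of $\Delta$, the value $f_{v,\Delta}(x)$ has slope at least $\epsilon/v$.

Write $P^{(n)}$ for the law of $X_1,\dots,X_n$ under $P$. The following result is proved in Section 3.

**Theorem 3.** (i) *Let $\ell\le n$, $0<v\le1$ and $q\in\mathcal Q(v)$. Let $\theta:(0,1)\to[0,1]$ be measurable, vanish where $A_\ell=0$, and satisfy $\int\theta q\le v^{1+\sigma}$. Then there are $P_0,P_1\in\mathcal P$, with marginal densities $f_{v,0}$ and $f_{v,\Delta}$, such that*
$$\frac18\int\theta q\le\Delta\le\frac14\int\theta q,\qquad \chi^2(P_1^{(n)},P_0^{(n)})\le\exp\Big(\frac n2\int_{A_\ell>0}\frac{\theta^2}{A_\ell}\Big)-1.$$

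(ii) *There is $P\in\mathcal P$, with marginal density $f_{1,\Delta}$ for some $\Delta\le\frac14$, such that $P^{(n)}$ is at least $\alpha_{2n}/16$ times the law of $n$ independent observations from $f_{1,1}$.*

For any two members of $\mathcal P$, with marginal densities $g_0$ and $g_1$, Le Cam's two point argument gives
$$R_n\ge\tfrac14\{g_1(x)-g_0(x)\}^2\int\min(dP_0^{(n)},dP_1^{(n)}).\tag{2.9}$$
The integral is at least $\frac12$ when $\chi^2\le1$. Part (ii) of Theorem 3 and (2.9) give at once
$$R_n\ge c\,\alpha_{2n}.\tag{2.10}$$

For the remaining bounds, let $\ell$ be $\ell_n$ or $n$, and write $v=v(n,\ell)$, $A=A_\ell$, $I=I_\ell(v)$.

*Case 1: $I\le v$.* Compare independent samples from $f_{v,0}$ and $f_{v,\Delta}$, with $\Delta=v^{1+\sigma}$. By (1.3) and (2.8), the $\chi^2$ divergence for one observation is at most $\epsilon^28^dv^{1+2\sigma}\le1/(2n)$. For the sample it is at most $e^{1/2}-1<1$. Hence $R_n^{\rm lin}\ge R_n\ge cv^{2\sigma}$.

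In the other two cases $I>v$. We can then choose $q\in\mathcal Q(v)$ for which $I'=\int Aq^2$ is at least $I/2$. By (1.3),
$$\tfrac14nv^{2\sigma+2}\le I'\le nv^{2\sigma+2}.\tag{2.11}$$

*Case 2: $I>v$ and $\ell=\ell_n$.* Here $\ell\ge2$. Put $u_0=(\ell-1)/n$. The definition of $\ell_n$ gives $u_0<\alpha_{\ell-1}$, so $A=nu_0$ on $(0,u_0]$. Also $A\le nu_0$ everywhere.

We may take $q$ constant on $(0,u_0]$. If $r\ge2$, replace it there by its root mean square. This preserves monotonicity and $I'$, and by Jensen's inequality it does not increase $\int q^r$. If $r=1$, take $q=1_{(0,v]}$. In that case $v\ge u_0$, since otherwise $I=nu_0v>nv^2$, contrary to (1.3).

As $Aq^2$ is nonincreasing, and constant on $(0,u_0]$, we have for every $u$
$$I'\ge u_0A(u)q(u)^2\ge A(u)^2q(u)^2/n.$$
So $\theta=Aq/\sqrt{nI'}$ takes values in $[0,1]$. Moreover,
$$n\int_{A>0}\theta^2/A=1,\qquad \int\theta q=\sqrt{I'/n}\in[\tfrac12v^{1+\sigma},\,v^{1+\sigma}].$$
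Theorem 3(i) supplies a pair with $\chi^2<1$ and $\Delta\ge v^{1+\sigma}/16$. By (2.9), $R_n\ge cv_n^{2\sigma}$.

*Case 3: $I>v$ and $\ell=n$.* Let $T$ be a linear estimate with finite maximum risk $R$. Its summands are square integrable on $U$, since its risk under independent uniform sampling is finite. Its mean depends only on the marginal density, and under $f_{v,\Delta}$ has the form $\kappa_0+\kappa\Delta$.

Comparing the biases at $\Delta=0$ and $\Delta=v^{1+\sigma}$ gives $\kappa v^{1+\sigma}\ge\epsilon v^\sigma-2\sqrt R$. So either $R\ge\epsilon^2v^{2\sigma}/16$, or $\kappa\ge\epsilon/(2v)$. In the second event, apply Theorem 3(i) with $\theta=\tau Aq$ and small $\tau>0$. By the Cauchy–Schwarz inequality,
$$R\ge\operatorname{Var}_0T\ge\frac{(\kappa\tau I'/8)^2}{\exp(n\tau^2I'/2)-1}.$$
Letting $\tau\downarrow0$ and using (2.11), we get $R\ge\kappa^2I'/(32n)\ge cv^{2\sigma}$.

The three cases, with (2.4), (2.6) and (2.10), establish the main result.

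**Theorem 1.** *Let $m>d/p$, $r\ge1$, $L>0$, $\Gamma>1$, $x\in U$ and $n\ge9$. For every nonincreasing sequence $\alpha_k$ in $[0,1]$, the estimate defined by (2.3) satisfies*
$$c\,(v_n^{2\sigma}+\alpha_{2n})\le R_n\le\sup_{P\in\mathcal P}E|\hat f_n(x)-f(x)|^2\le C\,(v_n^{2\sigma}+\alpha_{\lfloor n/9\rfloor}).$$
*Moreover, $c\,v(n,n)^{2\sigma}\le R_n^{\rm lin}\le C\,v(n,n)^{2\sigma}$.*

The lower bounds use only densities supported on $U$ with values in $[\frac12,\frac32]$. They therefore hold under Wahba's positivity assumption as well.

**Explicit rates.** For power laws, the function (1.2) is evaluated in the Appendix. We read $r/(r-1)$ as $\infty$ when $r=1$.

**Lemma 3.** *Let $\alpha_k\asymp k^{-a}$, $a>0$ and $\ell\ge2$. Put*
$$G_1(v)=v^2\ell^{\,1-a(1-2/r)},\qquad G_2(v)=\begin{cases}\ell^{1-a},&a<1,\\1+\log_+(\ell v^r),&a=1,\\ v^{r(1-1/a)},&a>1.\end{cases}$$
*If $a\ge r/(r-1)$, then $I_\ell(v)\le Cv$. If $r\ge2$ and $a<r/(r-1)$, then $I_\ell(v)\asymp\min\{G_1(v),G_2(v)\}$. If $r=1$ and $v\ge\ell^{-a}$, then $I_\ell(v)\asymp G_2(v)$.*

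Put $v_*=n^{-1/(2\sigma+1)}$. By (1.3) and the monotonicity of $I_\ell$ and $\eta_\ell$,
$$v(n,\ell)^{2\sigma}=O(n^{-\rho})\quad\Longleftrightarrow\quad I_\ell(v_*)=O(v_*).\tag{2.12}$$
By Lemma 3, this holds if $a\ge r/(r-1)$. If $r\ge2$ and $a<r/(r-1)$, then $G_2(v_*)/v_*\to\infty$, so the condition becomes $G_1(v_*)=O(v_*)$. For $\ell=\ell_n\asymp n^{1/(a+1)}$, this says
$$a\{(\sigma+1)r-2\sigma-1\}\ge\sigma r.$$
For $\ell=n$ it says $a(1-2/r)\ge\rho$. The term $n^{-a}$ in $R_n$ adds the requirement $a\ge\rho$. The threshold for $R_n$ is therefore
$$\max\Big\{\rho,\ \min\Big(\frac r{r-1},\ \frac{\sigma r}{(\sigma+1)r-2\sigma-1}\Big)\Big\},$$
which is (1.5).

Next we solve (1.3) with $\ell=\ell_n$ and $a<r/(r-1)$. Since $\eta_\ell$ decreases, changing the right side of (1.3) by a bounded factor changes the root by a bounded factor. For $r\ge2$ it follows that
$$v_n\asymp\max\{v_*,\min(z_1,z_2)\},$$
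where $z_i$ solves $nz^{2\sigma+2}=G_i(z)$. Define
$$e_1=\frac{2a(r-1)}{(a+1)r},\qquad e_2=\begin{cases}\dfrac{2a\sigma}{(a+1)(\sigma+1)},&a\le1,\\[2mm]\dfrac{2\sigma}{2\sigma+2-r(1-1/a)},&a>1.\end{cases}\tag{2.13}$$
Substitution gives $z_1^{2\sigma}\asymp n^{-e_1}$ and, for $a\ne1$, $z_2^{2\sigma}\asymp n^{-e_2}$. For $a=1$ and $r\ge\sigma+1$, we have $z_1=O(z_2)$. For $a=1$ and $r<\sigma+1$, the smaller root is $z_2\asymp(\log n/n)^{1/(2\sigma+2)}$. When $r=1$, the root $z_2$ exceeds both $\ell_n^{-a}$ and $v_*$ for large $n$, so $v_n\asymp z_2$.

Finally, for $r=1$ and a general sequence, $I_{\ell_n}(v)=\sum_{k<\ell_n}\min(\alpha_k,v)$. If every $\alpha_k$ is positive, then $\ell_n\to\infty$ and $I_{\ell_n}(v_*)/v_*\to\infty$. If some $\alpha_k$ is zero, this ratio is bounded. If $\alpha_k=e^{-bk}$, then $I_{\ell_n}(v)\asymp v\log n$ at $v=(\log n/n)^{1/(2\sigma+1)}$. We collect these conclusions.

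**Theorem 2.** *Assume the hypotheses of Theorem 1.*

(i) *Let $r\ge2$ and $\alpha_k\asymp k^{-a}$, $a>0$. Then $R_n\asymp n^{-\rho}$ if and only if $a\ge a^*$, with $a^*$ as in (1.5). For linear estimates the corresponding threshold is $\min\{r/(r-1),\ \rho r/(r-2)\}$, where the second entry is $\infty$ if $r=2$.*

(ii) *Let $r\ge1$ and $\alpha_k\asymp k^{-a}$, $0<a<r/(r-1)$. Then*
$$R_n\asymp n^{-\min\{\rho,\ a,\ \max(e_1,e_2)\}},$$
*except that $R_n\asymp(\log n/n)^{\sigma/(\sigma+1)}$ when $a=1$ and $r<\sigma+1$.*

(iii) *Let $r=1$. Then $R_n=O(n^{-\rho})$ if and only if some $\alpha_k$ is zero. If $\alpha_k=e^{-bk}$ with $b>0$, then $R_n\asymp(\log n/n)^\rho$.*

(iv) *Let $r\ge4\sigma+2$. Then $R_n=O(n^{-\rho})$ if and only if $\alpha_n=O(n^{-\rho})$.*

In (iv), necessity is (2.10), and sufficiency follows from (i) by enlarging the class. For $d=1$ and $p=2$ we have $4\sigma+2=4m$, which is the case quoted in the abstract.

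## 3. THE PERTURBATION THEOREM

We now prove Theorem 3. Write $A=A_\ell$, $\lambda_0(u)=\frac14$ and $\lambda_1(u)=\frac14\{1+\theta(u)\}$.

**The bursts.** Under $P_i$, let $\Pi$ be a Poisson process on $\mathbb Z\times\{u:A(u)>0\}$, with intensity $\lambda_i(u)\,du/A(u)$ at each integer. A point $(s,u)$ is called a burst with mark $u$. It covers the times $s,\dots,s+A(u)-1$.

Let $W_t$ be the largest value of $q(u)$ among the bursts covering $t$, and zero if there are none. The marks of these bursts form a Poisson process on $\{A>0\}$ with intensity $\lambda_i\le\frac12$. Hence
$$E_iW_t^r\le\int\lambda_iq^r\le v^r,\tag{3.1}$$
and
$$P_i(W_t>z)=1-e^{-\mu_i(z)},\qquad\mu_i(z)=\int_{q>z,\,A>0}\lambda_i .$$
We have $0\le\mu_0\le\mu_1\le\frac12$ and $\int_0^1(\mu_1-\mu_0)\,dz=\frac14\int\theta q$. Therefore
$$\Delta=E_1W_t-E_0W_t=\int_0^1\big(e^{-\mu_0(z)}-e^{-\mu_1(z)}\big)\,dz$$
lies between $\frac18\int\theta q$ and $\frac14\int\theta q$.

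**The observations.** Put $\bar w=E_0W_t$, so that $\bar w\le v$ by (3.1). Under both laws, given $\Pi$, let the $X_t$ be independent with densities
$$g_t(y)=1+\epsilon(W_t-\bar w)\{\varphi_v(y)-1\},\qquad y\in U.\tag{3.2}$$
These functions integrate to one. By (2.8),
$$\tfrac12\le g_t(y)\le1+\epsilon+\epsilon8^dW_t/v.$$
The resulting sequences are stationary, with marginal densities $f_{v,0}$ and $f_{v,\Delta}$. So (A) holds.

By (3.1) and (2.8), $\{E_ig_t(y)^r\}^{1/r}\le\Gamma$. The joint density at $j\le r$ distinct times is $E_i\prod_{\nu\le j} g_{t_\nu}(y_\nu)$, which is at most $\Gamma^j$ by Hölder's inequality. So (B) holds.

**Mixing.** A burst that covers both a time $\le0$ and a time $\ge k$ must cover $0$ and have $A(u)>k$. Its mark then satisfies $u<\alpha_k$. The probability $\pi$ that such a burst exists is therefore at most $\alpha_k/2$.

Given that there is none, $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ are generated independently from disjoint parts of $\Pi$. Their conditional law is thus a product $M_-\otimes M_+$. Both their joint law and the product of their marginal laws dominate $(1-\pi)^2M_-\otimes M_+$. The total variation distance between the two is at most $2\pi\le\alpha_k$, and (C) follows.

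**The divergence.** The sample is generated by the same rule under both laws from the bursts that cover some time in $\{1,\dots,n\}$. For a mark $u$, such a burst has $n+A(u)-1\le2n$ possible starting times. Two finite Poisson processes with intensities $\Lambda_1,\Lambda_0$ satisfy
$$1+\chi^2=\exp\int(\Lambda_1-\Lambda_0)^2/\Lambda_0,$$
and passing to the sample cannot increase $\chi^2$. Thus
$$1+\chi^2(P_1^{(n)},P_0^{(n)})\le\exp\Big(2n\int_{A>0}\frac{\theta^2}{4A}\Big).$$
This proves (i).

**Part (ii).** Repeat the construction of $P_0$ with $v=1$, $q=1$ and $A=2n\,1_{(0,\alpha_{2n})}$, and with $\bar w$ replaced by $0$ in (3.2). It remains true that $A(u)>k$ implies $u<\alpha_k$, so the proofs of (B) and (C) are unchanged. The marginal density is $f_{1,\Delta}$, with $\Delta=EW_t\le\frac14$.

There are $n+1$ starting times from which a burst covers all of $1,\dots,n$. Such a burst exists with probability at least $1-e^{-\alpha_{2n}/8}\ge\alpha_{2n}/16$. Given this event, $W_1=\dots=W_n=1$, and the observations are independent with density $f_{1,1}$. ∎

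The mixing argument bounded a total variation distance. Theorems 1 and 2 therefore remain true if (C) is strengthened to the same bound on the coefficients of absolute regularity.

## APPENDIX

Here we prove the three lemmas of Section 2. Two published inequalities are used. For a random variable $Y$, let $Q_Y(u)=\inf\{z\ge0:P(|Y|>z)\le u\}$.

*Rio's inequality* [12]. If the strong mixing coefficient between $Y$ and $Z$ is at most $\alpha\le1$, then
$$|\operatorname{Cov}(Y,Z)|\le4\int_0^\alpha Q_YQ_Z.\tag{A.1}$$

*The dominated ergodic theorem* [17]. If $Y_1,Y_2,\dots$ is stationary and nonnegative, and $r>1$, then
$$\Big\|\sup_k k^{-1}(Y_1+\dots+Y_k)\Big\|_r\le C_r\|Y_1\|_r.\tag{A.2}$$

**Proof of Lemma 1.** Put $Z_t=\psi(X_t)$. Then $\operatorname{Var}Z_t\le\Gamma v$ and $|\operatorname{Cov}(Z_0,Z_k)|\le\min(4\alpha_k,\Gamma v)$. This settles the case $r=1$.

Let $r\ge2$. Put $b_0=\lceil1/v\rceil$ and $N_b=\#\{1\le t\le b:X_t\in U_v\}$. Expand $N_{b_0}^r$ and group the terms by the number of distinct indices. Condition (B) gives
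$$EN_{b_0}^r\le C\sum_{i=1}^r(\Gamma b_0v)^i\le C.$$

Let $G=\sup_{b\ge b_0}N_b/b$, so that $G\le1$. With $k=\lceil b/b_0\rceil$ we have $N_b/b\le2N_{kb_0}/(kb_0)$. Applying (A.2) to the counts in consecutive blocks of length $b_0$ gives $\|G\|_r\le C_1v$, for a constant $C_1\ge1$. Hence
$$q=Q_G/C_1\in\mathcal Q(v).$$

Number the times $0,\dots,\ell-1$. Pairs of times at distance at most one contribute at most $3\Gamma\ell v$ to the variance. For $t'\ge t+2$, let $b$ be the largest of $1,2,4,\dots$ such that $\lfloor t'/b\rfloor-\lfloor t/b\rfloor\ge2$. This difference is then $2$ or $3$. Every pair taken from the same two dyadic intervals of length $b$ has the same value of $b$.

The pairs with $t'\ge t+2$ are thus partitioned into products $D\times D'$ of intervals. Each power of two $b<\ell$ accounts for at most $2\ell/b$ products. In each of them, $D$ and $D'$ have at most $b$ elements and are more than $b$ apart. Write $S_D=\sum_{t\in D}Z_t$.

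If $b<b_0$, then (B) gives $|\operatorname{Cov}(S_D,S_{D'})|\le2\Gamma^2b^2v^2$. Together these values of $b$ contribute at most $C\ell b_0v^2\le C\ell v$.

If $b\ge b_0$, then by stationarity $|S_D|$ and $|S_{D'}|$ are stochastically smaller than $bG$. By (A.1),
$$|\operatorname{Cov}(S_D,S_{D'})|\le4C_1^2b^2\int_0^{\alpha_b}q^2.$$
There are at least $b/2$ integers $k$ in $(b/2,b]$, and each has $\alpha_k\ge\alpha_b$. These values of $b$ therefore contribute at most
$$C\ell\sum_bb\int_0^{\alpha_b}q^2\le2C\ell\sum_{k<\ell}\int_0^{\alpha_k}q^2\le2C\ell\,I_\ell(v).\qquad∎$$

**Proof of Lemma 2.** Let $\ell=\ell_n$. Divide $1,\dots,N$ into $M\le2n/\ell$ consecutive blocks of length $\ell$, the last possibly shorter. Let $S_1,\dots,S_M$ be the centered block sums. By Lemma 1,
$$ES_i^2\le\tau^2=C\ell\{v+I_\ell(v)\}.$$

Let $V_i$ be the conditional expectation of $S_i$ given the $X_t$ with $t\le(i-2)\ell$. The variables $S_i-V_i$ have second moments at most $\tau^2$, and those whose indices have the same parity are orthogonal. Hence
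$$E\Big|\sum_i(S_i-V_i)\Big|\le2\sqrt M\,\tau.$$
By (A.1), the Cauchy–Schwarz inequality and the definition of $\ell_n$,
$$E|V_i|=\operatorname{Cov}(S_i,\operatorname{sign}V_i)\le4\sqrt{\alpha_\ell}\,\tau\le4\sqrt{\ell/n}\,\tau.$$
Adding these bounds gives $E|\sum_iS_i|\le C\sqrt{n/\ell}\,\tau$, as required. ∎

**Proof of Lemma 3.** The integral $\int_0^\alpha q^2$ is concave in $\alpha$ and vanishes at zero. Replacing $\alpha_k$ by a comparable sequence therefore changes $I_\ell$ by a bounded factor, and we may take $\alpha_k=k^{-a}$. Then
$$A(u)=A_\ell(u)\asymp\min(\ell,u^{-1/a}).$$
Put $\pi=\ell^{-a}$. For $v^r\ge\pi$, integration gives
$$\int_0^{v^r}A\asymp G_2(v).\tag{A.3}$$
When $r=1$ the left side is $I_\ell(v)$, which proves the last assertion.

Let $r\ge2$ and $a\le r/(r-1)$. Then $a<r/(r-2)$, so Hölder's inequality gives, for $q\in\mathcal Q(v)$ and $0<z\le1$,
$$\int_z^1Aq^2\le Cv^2z^{1-2/r-1/a}.\tag{A.4}$$
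If $a=r/(r-1)$, take $z=v^r$ and use $q\le1$ on $(0,z)$. This gives $I_\ell(v)\le Cv^{r(1-1/a)}=Cv$. Larger values of $a$ follow by monotonicity.

Now let $a<r/(r-1)$. If $v^r\ge\pi$, take $z=v^r$ in (A.4). The right side is $Cz^{1-1/a}\le C\int_0^zA$, so $I_\ell(v)\le CG_2(v)$ by (A.3). The choice $q=1_{(0,v^r]}$ gives the reverse inequality.

If $v^r\le\pi$, take $z=\pi$ in (A.4). The right side is $CG_1(v)$, and Hölder's inequality also gives
$$\int_0^\pi Aq^2\le\ell v^2\pi^{1-2/r}=G_1(v).$$
The choice $q=v\pi^{-1/r}1_{(0,\pi]}$ gives the reverse inequality.

Finally, put $y=v^r/\pi$. The ratio $G_1/G_2$ equals $y^{2/r}$, $y^{2/r}/(1+\log_+y)$ or $y^{2/r+1/a-1}$, according as $a<1$, $a=1$ or $a>1$. It is at most one for $y\le1$ and bounded below for $y\ge1$. Hence $I_\ell\asymp\min(G_1,G_2)$ in both ranges. ∎
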